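# Exact Search in Hamming Space with Implicit Multi-Index Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $n$ uniformly distributed $q$-bit codes, multi-index hashing finds all codes within distance $\delta q$ of a query at an expected cost of about $n^{H(\delta)}$, using an index as large as the data. We give an exact method that is polynomially faster and has a polynomially smaller index whenever $q\ge C\log_2 n$ for a constant $C>1$. Its query exponent is at most
$$\frac{8\delta(1-\delta)}{3-4\delta(1-\delta)}+O(1/C).$$
For long codes and every $0<\delta<1/2$, this is below the best near-linear-space exponents known to us, including those of methods that may miss neighbors. With high probability over the database, the bound holds in the worst case over all queries. An expected-time version holds for well-separated databases with no distributional assumption.

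## 1 Introduction

A search over binary codes can be sped up by using pieces of the query as table addresses. Norouzi, Punjani and Fleet [1] showed how to do this without losing any neighbor. They cut each code into substrings of about $\log_2 n$ bits and search a Hamming ball in one table per substring. For uniformly distributed codes and radius $r=\delta q$, their expected query cost is $O(q\,n^{H(\delta)}/\log n)$, where $H$ is the binary entropy function. Their tables take $\Theta(nq)$ bits.

Fewer lookups are needed if each code is placed in many overlapping buckets, but the tables then outgrow the data by a polynomial factor. In any method that explicitly stores lists of codes for buckets fixed in advance, this trade-off has a known limit [3].

This paper presents an exact method whose buckets are never stored. Their contents are recomputed from the codes at query time, with the help of a small index. Put $\rho=1-2\delta$. For long codes the query exponent is at most, up to an arbitrarily small constant,
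$$\alpha_\infty(\delta)=\frac{1-\rho^2}{1+\rho^2/2}=\frac{8\delta(1-\delta)}{3-4\delta(1-\delta)}. \tag{1}$$
For small radii this replaces $H(\delta)\sim\delta\log_2(1/\delta)$ by about $8\delta/3$. Square-root query time, available in [1] up to $\delta\approx0.11$, extends to $\delta\approx0.18$. The improvement over $H(\delta)$ is strict for every code length $q\ge C\log_2 n$ with $C>1$. At $q=\log_2 n$ no improvement is possible, because the answer itself has about $n^{H(\delta)}$ codes.

### 1.1 Background: Problem and Related Work

The database $\mathcal H=\{\mathbf h_i\}_{i=1}^n\subseteq\{0,1\}^q$ is kept in a read-only array. Given a query $\mathbf g$, the $r$-neighbor problem asks for every $i$ with $\|\mathbf h_i-\mathbf g\|_H\le r$. The *index* is everything stored besides the array. As in [1], testing one candidate against the query costs one unit, and so does an operation on $O(\log n)$ bits. Logarithms are to base 2, and $\tilde O$ hides powers of $\log n$ that may depend on our fixed constants.

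Exact search with several tables goes back to Greene, Parnas and Yao [2]. The strongest later bounds for near-linear space come from approximate search. They apply to long random codes, with the query planted at distance $\delta q$ from one of them, by taking the Euclidean approximation factor $(2\delta)^{-1/2}$.

Andoni, Laarhoven, Razenshteyn and Waingarten [3] obtain the exponent $1-\rho^2$ and prove it optimal for list-of-points structures. McCauley [4] passed this barrier by replacing stored lists with function inversion, and obtained $(1-\rho^2)/(1+\rho^2/4)$. His work is the closest to ours, and the idea of inverting hash functions to save space in near neighbor search is his. Both methods use $n^{1+o(1)}$ space and may miss a neighbor. Both also give approximate search on arbitrary data, which we do not.

| $\delta$ | 0.01 | 0.06 | 0.11 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| Multi-index hashing [1], exact | 0.081 | 0.327 | 0.500 | 0.811 | 0.971 |
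| Andoni et al. [3], may miss | 0.040 | 0.226 | 0.392 | 0.750 | 0.960 |
| McCauley [4], may miss | 0.032 | 0.189 | 0.340 | 0.706 | 0.950 |
| This paper, exact | **0.027** | **0.163** | **0.300** | **0.667** | **0.941** |

*Table 1: Query exponents for long, uniformly distributed codes.*

Dinur, Golovnev, Yan and Zhu [5] recently improved the inversion step of [4]. Saving a factor $t$ in space costs them $\tilde O(t^3+t^2B)$ evaluations for a bucket of size $B$. We need a quadratic cost. For finding one preimage of a function with few collisions, that cost is due to Hellman [6] and Fiat and Naor [7]. We prove a version that lists all preimages, never fails, and has a worst-case query bound. It uses Oechslin's rainbow chains [8] and, as in [7], a separate table for popular values.

Our buckets also have precedents. Hamming balls around codewords were used as buckets in [9, 10, 11], and products of short filter families in [12]. Pagh [13] and Ahle [14] removed false negatives from hashing. Sections 2.1 and 2.2 follow Ahle's plan of splitting the errors evenly and then verifying a small filter family exhaustively.

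Section 2 describes the index and Section 3 analyzes it. Section 4 treats $k$-nearest neighbors, and Section 5 treats non-uniform codes.

## 2 Implicit Multi-Index Hashing

Fix constants $0<\delta<1/2$ and $C\ge1$. Let $n$ be large and $C\log n\le q\le n$. Set
$$m=\lceil4C\rceil,\qquad b=\left\lfloor \frac{C\log n}{m}\right\rfloor,\qquad s=mb,\qquad r'=\lceil\delta b\rceil .$$
Thus $C\log n-m\le s\le C\log n$ and $2^b\le n^{1/4}$. Each table reads $m$ substrings of $b$ bits. We first arrange that a neighbor is close to the query in all $m$ substrings of some table. We then define buckets that are certain to catch such a neighbor, and finally show how to avoid storing them.

### 2.1 Balanced Substrings

A *layout* is a sequence of $m$ disjoint sets of $b$ bit positions. It extracts substrings $\mathbf h^{(1)},\dots,\mathbf h^{(m)}$ from a code $\mathbf h$.

We use the following family. Arrange the $q$ positions in a circle and choose an arc of length $s$. Close this arc into a circle, remove an arc of length $b$, close up the remainder, and repeat until $m$ arcs have been removed. These arcs form a layout. There are at most $qs^m=\tilde O(q)$ ways to make the choices.

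**Proposition 1.** *If $\|\mathbf h-\mathbf g\|_H\le\delta q$, then some layout in the family satisfies $\|\mathbf h^{(j)}-\mathbf g^{(j)}\|_H\le r'$ for all $j$.*

*Proof.* Mark the positions where the codes differ. By averaging, some arc of length $s$ has at most $\delta s\le mr'$ marks. Add marks until it has exactly $mr'$.

Suppose the current circle has $jb$ positions and $jr'$ marks. Its arcs of length $b$ have $r'$ marks on average, and the counts of consecutive arcs differ by at most one. Some arc therefore has exactly $r'$ marks. Remove it and continue with $j-1$. ∎

### 2.2 Overlapping Buckets

Let $V(R)=\sum_{j\le R}\binom bj$ be the size of a ball of radius $R$ in $\{0,1\}^b$. We use two elementary facts. First, a binomial variable $X$ satisfies the Chernoff bound
$$\Pr[X\ge y]\le2^{-y}\qquad\text{for } y\ge6\,\mathbb EX. \tag{2}$$

Second, *the intersection of two balls of given radii does not grow as their centers move apart.* Let the centers be $x$ and $y$, and obtain $y'$ from $y$ by flipping a position where $x$ and $y$ agree. Suppose $z$ lies in the intersection for $(x,y')$ but not in that for $(x,y)$. Then $z$ agrees with $y'$ at that position. Flipping it moves $z$ closer to $x$ and exchanges its distances to $y$ and $y'$. The new point lies in the intersection for $(x,y)$ but not in that for $(x,y')$, and this map is injective.

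Choose integers $0\le j_0\le b-r'$ and $0\le j_1\le r'$, and put
$$R=j_0+j_1,\qquad R'=j_0+r'-j_1,\qquad I=\binom{b-r'}{j_0}\binom{r'}{j_1}.$$
Given a set of centers $Z\subseteq\{0,1\}^b$, let $A(x)$ list the centers within distance $R$ of $x$. Let $A'(y)$ list those within distance $R'$ of $y$.

**Proposition 2.** *There is a set $Z$ such that $A(x)\cap A'(y)\ne\emptyset$ whenever $\|x-y\|_H\le r'$, and such that for all $x,y$,*
$$|A(x)|\le\ell:=\lceil18b\,V(R)/I\rceil,\qquad |A'(y)|\le\ell':=\lceil18b\,V(R')/I\rceil .$$
*All the lists can be built in expected time $\tilde O(n^{3/4})$ and stored in $\tilde O(\sqrt n)$ bits.*

*Proof.* Let $x,y$ be at distance $r'$. In $x$, flip $j_0$ positions where they agree and $j_1$ positions where they differ. This produces $I$ points at distance $R$ from $x$ and $R'$ from $y$. By the fact above, the two balls share at least $I$ points at smaller distances as well. In particular $V(R),V(R')\ge I$.

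Put each point in $Z$ independently with probability $\min\{1,3b/I\}$. A close pair has no common center with probability at most $e^{-3b}$. By (2), a given list is too long with probability at most $2^{-18b}$. The total failure probability is at most $4^be^{-3b}+2^{1-17b}<1/2$. Check all conditions in time $\tilde O(8^b)$, and resample on failure. The lists occupy $\tilde O(4^b)$ bits. ∎

Fix a layout. The *keys* of a database code $\mathbf h$ are the tuples in $\prod_jA(\mathbf h^{(j)})$, and the *probes* of a query $\mathbf g$ are the tuples in $\prod_jA'(\mathbf g^{(j)})$. The *bucket* of a tuple consists of the codes that have it as a key. A code has at most $L=\ell^m$ keys, and a query has at most $T=(\ell')^m$ probes.

### 2.3 Listing a Bucket Without Storing It

Let $N\le n^{O(1)}$ be a power of two. Let $f$ map $\{0,1\}^{\log N}$ to strings of a fixed length $O(\log n)$, with evaluation time $\tilde O(1)$. The *load* of an element $e$ is $|f^{-1}(f(e))|$. Let $\kappa\ge1$ be the average load. Two independent uniform elements then have the same value with probability $\kappa/N$.

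**Proposition 3.** *For every integer $t\ge1$ there is a structure of $\tilde O(N/t+t\kappa)$ bits that lists $f^{-1}(u)$, for every $u$, in worst-case time*
$$\tilde O\big(t^2\kappa+|f^{-1}(u)|\big).$$
*It can be built in expected time $\tilde O(N)$. The hidden factors do not depend on $t$.*

*Proof.* Compute all loads by sorting. If $N<8t\kappa$, store all elements sorted by value, and we are done. Otherwise call an element *heavy* if its load exceeds $t\kappa$, and *light* if not. Fewer than $N/t$ elements are heavy. Store them sorted by value.

*Chain tables.* Let $w=\lfloor N/(8t\kappa)\rfloor$. Choose independent, uniformly random affine maps $\phi_1,\dots,\phi_{t-1}$ over $\mathbb F_2$ from values to elements. Each sends two distinct values to independent uniform elements.

Start $w$ chains at independent uniform elements $e_1$, and extend each by
$$e_{j+1}=\phi_j(f(e_j)),\qquad 1\le j<t.$$
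The *label* of a chain is $f(e_t)$. Keep a chain only if no other chain has its label. The table stores the maps, together with the label and first element of each kept chain, sorted by label. It *covers* the elements that occur in kept chains.

*Search.* Given $u$, do the following for each $j\le t$. Set $u_j=u$ and compute $u_{i+1}=f(\phi_i(u_i))$ for $j\le i<t$. If $u_t$ is a stored label, regenerate its unique chain and report $e_j$ if $f(e_j)=u$. This finds every covered preimage of $u$ in worst-case time $\tilde O(t^2)$.

*Coverage.* Fix a light element $e$ and a position $j$. For a chain $(e_i)$ we have $\Pr[e_j=e]=1/N$. A second chain $(e'_i)$ has the same label only if there is a first position $i$ with $f(e_i)=f(e'_i)$. Given any history in which the values differ before position $i$, the pair $(e_i,e_i')$ is uniform. We bound the probability that $e_j=e$ and the first coincidence is at $i$.

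- If $i>j$, the event $e_j=e$ belongs to the history. The bound is $(1/N)(\kappa/N)$.
- If $i<j$, the coincidence has probability at most $\kappa/N$, and $e_j$ is uniform given the earlier positions. The bound is the same.
- If $i=j$, the bound is $|f^{-1}(f(e))|/N^2\le t\kappa/N^2$.

The sum over $i$ is at most $2t\kappa/N^2$. Let $F_{x,j}$ be the event that chain number $x$ is kept and has $e$ at position $j$. A union bound over the other chains gives
$$\Pr[F_{x,j}]\ge\frac1N-\frac{2wt\kappa}{N^2}\ge\frac3{4N}.$$

Two of these events with the same $j$ are disjoint, since the two chains would share a label. Two with different $j$ occur together with probability at most $1/N^2$, since the later element is uniform given the earlier positions. Put $\theta=wt/N$, so that $1/(16\kappa)\le\theta\le1/8$. By the Bonferroni inequality,
$$\Pr[e\text{ is covered}]\ge\tfrac34\theta-\tfrac12\theta^2\ge\frac1{32\kappa}.$$

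*Repetition.* Build $\lceil32\kappa\ln(2N)\rceil$ independent chain tables. With probability at least $1/2$ they cover every light element. Check this, and start again if they do not. Each table takes $\tilde O(w+t)$ bits and $\tilde O(wt)$ construction time, which gives the stated totals. A lookup searches all chain tables and the list of heavy elements, and removes duplicates by sorting. ∎

### 2.4 Implicit Hashing for $r$-Neighbor Search

For each layout $\pi$ define a function $f_\pi$. Its domain consists of the tuples $(i,v_1,\dots,v_m)$ with $1\le i\le n$ and $1\le v_j\le\ell$, padded to a power of two $N<2nL$. Its value is the key whose $j$th component is entry $v_j$ of $A(\mathbf h_i^{(j)})$.

If one of these entries does not exist, or the element is padding, give the element a private value that no other element or probe has. Evaluating $f_\pi$ reads $s$ bits of one code and $m$ list entries. For a tuple of centers $u$, the set $f_\pi^{-1}(u)$ has exactly one element for each code in the bucket of $u$. Let $\kappa_\pi$ be the average load of $f_\pi$.

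> **Algorithm 1: Building the index.**
> Construct the lists of Proposition 2.
> For each layout $\pi$, construct the structure of Proposition 3 for $f_\pi$.

> **Algorithm 2: $r$-neighbor search for query $\mathbf g$, with $r\le\delta q$.**
> For each layout $\pi$ and each probe $u$ of $\mathbf g$, list $f_\pi^{-1}(u)$.
> Test each code found against $\mathbf g$, and output the distinct $r$-neighbors.

The answer is exact for every database and query. Proposition 1 supplies a layout in which a given neighbor is within $r'$ of the query in every substring. Proposition 2 then supplies a key of that neighbor which is also a probe, and Proposition 3 lists its entire bucket. Randomness is used only during construction, where its outcome is verified.

## 3 Performance Analysis

Proposition 3 gives, for every database,
$$\mathit{cost}(\mathbf g)=\tilde O\Big(\sum_\pi\Big[Tt^2\kappa_\pi+\sum_{\text{probes }u}|f_\pi^{-1}(u)|\Big]\Big), \tag{3}$$
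$$\mathit{size}=\tilde O\Big(\sqrt n+\sum_\pi\big[nL/t+t\kappa_\pi\big]\Big). \tag{4}$$
A linear-size index calls for $t\approx L$. The bucket radii should therefore minimize the product of $T$, $L^2$ and the bucket size.

### 3.1 Choosing the Bucket Radii

For $p_0,p_1\in[0,1]$ define
$$a=(1-\delta)p_0+\delta p_1,\qquad a'=(1-\delta)p_0+\delta(1-p_1),\qquad E=(1-\delta)H(p_0)+\delta H(p_1).$$
Call $(p_0,p_1)$ *admissible* if $a,a'\le1/2$. For such a pair let
$$\lambda=C\,(H(a)-E),\qquad \tau=C\,(H(a')-E),\qquad \beta=\max\{0,\,1-C(1-H(a))\}.$$
Concavity of $H$ gives $\lambda,\tau\ge0$.

Take $j_0=\lfloor p_0(b-r')\rfloor$ and $j_1=\lfloor p_1r'\rfloor$. Then $R=ab+O(1)$ and $R'=a'b+O(1)$. The usual entropy estimates for binomial coefficients give
$$V(R)\le b^{O(1)}2^{bH(a)},\qquad V(R')\le b^{O(1)}2^{bH(a')},\qquad I\ge b^{-O(1)}2^{bE}.$$
For uniform codes the expected bucket size is $\bar B=n(V(R)/2^b)^m$. Since $m$ is constant and $s=C\log n-O(1)$,
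$$L=\tilde O(n^\lambda),\qquad T=\tilde O(n^\tau),\qquad 1+\bar B=\tilde O(n^\beta). \tag{5}$$
Our query exponent is
$$\alpha(\delta,C)=\min_{(p_0,p_1)\text{ admissible}}(\tau+2\lambda+\beta). \tag{6}$$

To estimate it, we use the series
$$\psi(x):=1-H\Big(\frac{1-x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)\ln2}\qquad(|x|\le1).$$
Its coefficients are positive and sum to one. In particular,
$$\frac{x^2}{2\ln2}\le\psi(x)\le\frac{x^2}{2\ln2}+x^4. \tag{7}$$

**Proposition 4.** *We have $\alpha(\delta,1)\le H(\delta)$. For $C>1$, let $a_0\in(0,1/2)$ solve $C(1-H(a_0))=1$, and put $a_0'=a_0+\delta(1-2a_0)$. Then*
$$\alpha(\delta,C)<C\big(H(a_0')-H(a_0)\big)<H(\delta).$$

*Proof.* For $C=1$ take $p_0=p_1=0$. For $C>1$, the choice $p_0=p_1=a_0$ has $\lambda=\beta=0$, and its $\tau$ is the middle expression. Now take $p_0=a_0-\delta\eta$ and $p_1=a_0+(1-\delta)\eta$ for a small $\eta>0$. This leaves $a$ unchanged and changes $E$ by $O(\eta^2)$. It lowers $a'$ from $a_0'<1/2$ by $2\delta(1-\delta)\eta$, so $H(a')$ decreases at first order. The first inequality follows.

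For the second, put $x=1-2a_0\in(0,1)$. The middle expression equals $1-\psi(x\rho)/\psi(x)$. Let $J$ be a random positive integer distributed according to the coefficients of $\psi$. Both $x^{2J}$ and $\rho^{2J}$ are strictly decreasing in $J$, so they are strictly positively correlated. Thus $\psi(x\rho)>\psi(x)\psi(\rho)$, and $1-\psi(\rho)=H(\delta)$. ∎

The middle expression is the exponent for ball-shaped buckets when each code is stored only polylogarithmically many times. Its comparison with $H(\delta)$ is a form of Mrs. Gerber's lemma [15]. By concavity it is at most $C\delta(1-2a_0)\log\frac{1-a_0}{a_0}$, so $\alpha(\delta,C)=O(\delta)$ for each fixed $C>1$.

The gain is substantial even for short codes. With $C=4$ and $\delta=0.11$, the pair $(p_0,p_1)=(0.194,\,0.38)$ gives $\alpha<0.35$, compared with $H(\delta)\approx0.50$.

**Proposition 5.** $\alpha(\delta,C)\le\alpha_\infty(\delta)+30/C$.

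*Proof.* For $C<4$ this follows from Proposition 4. For $C\ge4$ define $\eta>0$ by $C(2+\rho^2)^2\eta^2=2\ln2$. Then $\eta^2\le(\ln2)/(2C)$ and $3\eta\le1$. Choose
$$1-2p_0=(2+\rho)\eta,\qquad 1-2p_1=(2-\rho)\eta .$$
This gives $1-2a=(2+\rho^2)\eta$ and $1-2a'=3\rho\eta$, so the pair is admissible. By (7), $C(1-H(a))\ge1$, and hence $\beta=0$. Also
$$(1-\delta)(2+\rho)^2+\delta(2-\rho)^2=4+5\rho^2 .$$
Applying (7) to each term,
$$
\begin{aligned}
\tau+2\lambda&=C\big[3(1-E)-\psi(1-2a')-2\psi(1-2a)\big]\\
&\le\frac{C\eta^2}{2\ln2}\big[3(4+5\rho^2)-9\rho^2-2(2+\rho^2)^2\big]+3C(3\eta)^4 .
\end{aligned}
$$
The last bracket equals $2(2+\rho^2)(1-\rho^2)$, so the first term is $\alpha_\infty(\delta)$. The second is at most $243(\ln2)^2/(4C)<30/C$. ∎

If a lookup cost $t^\nu$ instead of $t^2$, the same calculation with $\nu\pm\rho$ in place of $2\pm\rho$ would give $(1-\rho^2)/(1+\rho^2/\nu)$. The value $\nu=4$ reproduces the exponent of [4]. The cubic term of [5] gives about $3\delta$ for small $\delta$, compared with $8\delta/3$ in (1).

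### 3.2 Run-Time and Storage Complexity

**Theorem 1.** *Fix $0<\delta<1/2$ and $C\ge1$. Write $\alpha=\alpha(\delta,C)$, and fix $\mu\ge0$ with $\alpha+2\mu<1$. Let $\mathcal H$ consist of $n$ independent uniform $q$-bit codes, where $C\log n\le q\le n$ and $n$ is large. With probability at least $1-1/n$ over $\mathcal H$, the following hold.*

1. *For every query and every $r\le\delta q$, Algorithm 2 returns exactly the $r$-neighbors, at worst-case cost $\tilde O(q\,n^{\alpha+2\mu})$.*
2. *The index occupies $O(q\,n^{1-\mu}/\log n)$ bits.*
3. *Algorithm 1 takes expected time $\tilde O(q\,n^{1+\alpha/2})$.*

*Proof.* Use a minimizing pair in (6). For a fixed layout and any tuple $u\in(\{0,1\}^b)^m$, count the codes whose $j$th substring is within $R$ of $u_j$ for all $j$. This count is binomial with mean $\bar B$. Put
$$B=6\bar B+(C+3)\log n=\tilde O(n^\beta).$$
There are at most $qs^m2^s\le s^mn^{C+1}$ choices of layout and tuple. By (2), all counts are at most $B$, except with probability $s^m/n^2\le1/n$. This event depends only on $\mathcal H$. When it holds, every bucket has size at most $B$, and $\kappa_\pi\le B$ for every layout.

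Set $t=\lceil Ln^\mu\log^Dn\rceil$, for a constant $D$ chosen below. By (3) and (5), every query costs
$$\tilde O(qTt^2B)=\tilde O\big(q\,n^{\tau+2\lambda+\beta+2\mu}\big).$$
Exactness was proved in Section 2.4, so this gives item 1.

In (4), the terms $nL/t$ contribute $q\,n^{1-\mu}(\log n)^{O(1)-D}$ bits, where the $O(1)$ does not depend on $D$. Choose $D$ to make this $O(q\,n^{1-\mu}/\log n)$. The terms $t\kappa_\pi$ contribute $\tilde O(q\,n^{\lambda+\mu+\beta})$ bits, and $\lambda+\mu+\beta\le\alpha+\mu<1-\mu$. The term $\sqrt n$ is negligible because $\mu<1/2$. This gives item 2.

Construction takes expected time $\tilde O(qnL)$, and $\lambda\le\alpha/2$. This gives item 3. ∎

For $C>1$, Proposition 4 lets us choose $\mu>0$ with $\alpha+2\mu<H(\delta)$. Both the query cost and the index size are then polynomially smaller than in [1]. If $q/\log n\to\infty$, Proposition 5 gives cost $O(q\,n^{\alpha_\infty(\delta)+\varepsilon})$ for every fixed $\varepsilon>0$, with an index of $q\,n^{1-\Omega(\varepsilon)}$ bits. The query may be chosen with full knowledge of the database and the index.

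## 4 $k$-Nearest Neighbor Search

In $k$-nearest neighbor search the radius is not known in advance. Fix finitely many ratios $\delta_1,\dots,\delta_J\in(0,1/2)$, and build the index of Theorem 1 with $\mu=0$ for each. Together they take $o(nq)$ bits.

Given a query, run the $J$ searches and a linear scan in alternation, one step at a time. Stop when one of them finishes with at least $k$ codes, and return the closest $k$ of these. A finished search has found every code within its radius, so the answer is exact up to ties.

With probability at least $1-J/n$ over a uniform database, the following holds for all queries and all $k$. If the $k$th nearest code lies within distance $\delta_jq$, the cost is $\tilde O(q\,n^{\alpha(\delta_j,C)})$.

## 5 Codes That Are Not Uniformly Distributed

The authors of [1] ask for an analysis under weaker assumptions than uniformity. Since (3) depends on average loads, a condition on pairwise distances suffices. Call $\mathcal H$ *$(\gamma,\Delta)$-separated* if each code has at most $\Delta$ codes, including itself, at distance less than $(1/2-\gamma)q$. This permits clusters of size $\Delta$ and requires no randomness.

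**Theorem 2.** *Fix $0<\delta<1/2$ and $0<\gamma<1/4$, and put $\alpha'=\alpha_\infty(\delta)+33\gamma^{1/4}$. Suppose $q\le n$ and $\Delta n^{\alpha'}\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Every $(\gamma,\Delta)$-separated database has a randomized index of expected size $O(nq/\log n)$ bits that always returns exactly the $r$-neighbors, for all $r\le\delta q$. For each fixed query the expected cost is $\tilde O(q\Delta n^{\alpha'})$.*

*Proof.* Take $C=\gamma^{-1/4}$ and a minimizing pair in (6). Replace each bit by $s^2$ copies, giving length $q^*=qs^2$. Permute these positions uniformly at random and add a uniform mask modulo 2. Apply the same transformation to queries.

The transformation preserves relative distances. It is stored in $\tilde O(q)$ bits and applied on demand. Build the index on the transformed codes, with $t=\lceil L\log^Dn\rceil$. There are still $\tilde O(q)$ layouts, and the search remains exact.

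*Distant pairs.* Fix the centers $Z$, a layout, and two codes at relative distance at least $1/2-\sqrt\gamma$. Let $z\in\{0,1\}^s$ be their difference on the positions of the layout. Let $\Psi(z)$ be the expected number, over the mask, of tuples that are keys of the first code and probes of the second.

The function $\Psi$ is $(|Z|/2^b)^m$ times a product of sizes of ball intersections. By Section 2.2, it does not increase when a zero of $z$ becomes a one. Its mean over uniform $z$ is
$$\left(\frac{|Z|\,V(R)\,V(R')}{4^b}\right)^m\le\frac{T\bar B}{n},$$
because $|Z|V(R')/2^b$ is the average length of the lists $A'$.

By monotonicity, we may assume that the transformed codes differ in exactly $\lceil(1/2-\sqrt\gamma)q^*\rceil$ positions. The layout samples $s$ positions uniformly without replacement. Each pattern $z$ therefore has probability at most
$$\left(\frac{(1/2+\sqrt\gamma)\,q^*}{q^*-s}\right)^s\le\Lambda2^{-s},\qquad \Lambda:=4(1+2\sqrt\gamma)^s\le4n^{3\gamma^{1/4}} .$$
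Hence $\mathbb E\Psi(z)\le\Lambda T\bar B/n$. The same argument with $R'$ replaced by $R$ bounds the expected number of common keys by $\Lambda L\bar B/n$.

*Average load.* At most $n\Delta$ ordered pairs of database codes are at relative distance less than $1/2-\gamma$, and each shares at most $L$ keys. All other pairs are distant in the sense above, since $\gamma\le\sqrt\gamma$. Private values contribute at most $N$ to the sum of the loads. As $N\ge nL$,
$$\mathbb E\kappa_\pi\le1+\Delta+\Lambda\bar B .$$

*Probed buckets.* Suppose $K$ database codes are at relative distance less than $1/2-\sqrt\gamma$ from the query. Represent codes as unit vectors with entries $\pm1/\sqrt q$, and let $S$ be the sum of these $K$ vectors. Their inner products with the query give $\|S\|\ge2\sqrt\gamma\,K$. Separation gives $\|S\|^2\le K\Delta+2\gamma K^2$. Thus $K\le\Delta/(2\gamma)$.

Each of these codes lies in at most $T$ probed buckets per layout, and every other code is distant from the query. The expected total size of the probed buckets in one layout is therefore at most $T(\Delta/(2\gamma)+\Lambda\bar B)$.

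Substituting in (3) gives expected cost $\tilde O(q\Delta\Lambda n^{\alpha(\delta,C)})$. By Proposition 5 this is $\tilde O(q\Delta n^{\alpha'})$. In (4) we have $t\,\mathbb E\kappa_\pi=\tilde O(\Delta n^{\alpha'})=\tilde O(n^{1-\varepsilon})$, and a large enough $D$ handles the terms $nL/t$. ∎

## 6 Conclusion

Overlapping buckets can be made exact and then recomputed on demand from a small index. For uniform codes this improves both the query exponent and the index size of multi-index hashing at every length $q\ge C\log n$ with $C>1$. For long codes it also improves the near-linear-space exponents of [3] and [4], without allowing missed neighbors.

The results are asymptotic. The logarithmic factors are large, construction takes superlinear time and working memory, and we report no experiments.

We do not claim that (1) is optimal. A lookup cost linear in $t$ would lower it to $(1-\rho^2)/(1+\rho^2)$. It would also be useful to extend Theorem 2 to databases whose typical distances are well below $q/2$, and to reduce its dependence on the cluster size.
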